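# Exact sparsity thresholds for the de-sparsified Lasso in binary regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much sparsity the de-sparsified Lasso needs in binary regression under the design conditions of Janková and van de Geer (2016). These are bounded covariates, a Fisher information with eigenvalues bounded below and a sparse inverse $\Theta$, and a bounded fourth moment of $\Theta_j^TX$. We assume a smooth link whose loss has positive second derivative, a bounded linear predictor, a dimension $p\ge n$ polynomial in $n$, and penalties that are large multiples of $\sqrt{\log p/n}$. For every such link other than the logistic one, the estimator is uniformly asymptotically normal if and only if $s^{3/2}\log p=o(\sqrt n)$. For the logistic link the necessary and sufficient condition is $s^{5/4}\log p=o(\sqrt n)$. Both statements follow from a classification of the weights used in nodewise regression: for a given link, at most two weight functions have exponent $5/4$, and all others have exponent $3/2$. We also show that the $\ell_1$-rate $s^{3/2}\sqrt{\log p/n}$ of the nodewise Lasso is attained. The results extend to moments of any order $q\ge2$.

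Keywords: De-sparsified Lasso; Nodewise regression; Probit model; Observed information; Selection bias; Sparsity

## 1 Introduction

A common way to obtain confidence intervals with more covariates than observations is to add a one-step correction to the Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). The guarantees for this method require a sparse model. We ask how sparse the model has to be when the response is binary.

Let $\hat\beta$ be the $\ell_1$-penalized maximum likelihood estimator of $\beta_0\in\mathbb R^p$, based on $n$ copies of $(X,Y)$ and the loss $\rho(X^T\beta,Y)$. The de-sparsified Lasso is
$$\hat b_j=\hat\beta_j-\hat\Theta_j^T\,\mathbb P_n[\dot\rho(X^T\hat\beta,Y)X].$$
Here $\hat\Theta_j$ estimates a column $\Theta_j$ of the inverse Fisher information. It comes from a nodewise Lasso regression with weights that depend on $\hat\beta$. Suppose that $\beta_0$ and $\Theta_j$ have at most $s$ non-zero entries.

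Van de Geer et al. (2014) proved asymptotic normality for $s\log p=o(\sqrt n)$ when both the covariates and $\Theta_j^TX$ are bounded. The second requirement is restrictive, since sparsity and eigenvalue conditions only give $|\Theta_j^TX|\lesssim\sqrt s$. Janková and van de Geer (2016) replaced it by $\mathbb E|\Theta_j^TX|^4=O(1)$. Their Theorem 3.1 gives
$$\|\hat\Theta_j-\Theta_j\|_1=O_P\big(s^{3/2}\sqrt{\log p/n}\big),\tag{1}$$
and their Theorem 2.1 gives asymptotic normality for $s^{3/2}\log p\,\log n=o(\sqrt n)$. The permitted sparsity thus drops from about $n^{1/2}$ to about $n^{1/3}$. The loss enters through Hölder's inequality, so one may suspect that it is an artefact of the proof.

Other work gives sufficient conditions under different assumptions or for different procedures. Belloni, Chernozhukov and Wei (2016) assume fourth moments in all directions and restrict the growth of the largest nodewise residual. Ning and Liu (2017) study decorrelated scores. Cai, Guo and Ma (2023) use link-specific weights with sub-Gaussian designs, and Caner (2021) treats structured penalties. Voltarelli and Oliveira (2026) weaken the tail conditions in the linear model.

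On the negative side, Cai and Guo (2017) showed that $s\lesssim\sqrt n/\log p$ is necessary for intervals of length $n^{-1/2}$ in the linear model. Xia, Nan and Li (2020) observed poor coverage in generalized linear models and attributed it to a non-sparse $\Theta$. Neither result concerns a sparse $\Theta$ with $s$ between $n^{1/3}$ and $\sqrt n/\log p$.

### 1.1 Contributions

We work with correctly specified binary regression, a smooth link with $\ddot\rho>0$, a bounded linear predictor, polynomial dimension, and penalties that are large multiples of $\sqrt{\log p/n}$. Under the design conditions of Janková and van de Geer we prove the following.

1. For every non-logistic link, including the probit link, $s^{3/2}\log p=o(\sqrt n)$ is necessary and sufficient for uniform asymptotic normality. Hence the factor $\log n$ is all that can be removed from their condition for $\hat b_j$.
2. For the logistic link the exact condition is $s^{5/4}\log p=o(\sqrt n)$. For any link, the same condition is exact if the nodewise weights are the expected information instead of the observed information. We find the exact condition for every smooth positive weight function that is unbiased for the information.
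3. The rate (1) is attained when $s$ grows polynomially, even in logistic regression with a well-conditioned information matrix. The nodewise Lasso then selects at least a constant times $s^{3/2}$ covariates, although $\Theta_j$ has at most $s$ non-zero entries.

The main example combines two effects. The error in the estimated weights forces the nodewise Lasso to select from about $s^{3/2}$ groups of irrelevant covariates. If the weights involve the response, it then prefers those members of each group whose sample correlation with the score is extreme. These small selection effects have the same sign and add up.

Bias from correlation between estimated weights and a score is known in other settings; see Altonji and Segal (1996) and the own-observation bias in Newey and Robins (2018). The degrees-of-freedom term of Bellec and Zhang (2022) is also related. To our knowledge, it has not been shown before that errors in the weights can amplify such a bias by a power of $s$.

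Our lower bounds concern the de-sparsified Lasso. They are not minimax bounds over all procedures.

### 1.2 Organization of the paper

Section 2 defines the estimator and states the thresholds. Section 3 treats the rate of nodewise regression. Section 4 constructs the examples, and Section 5 concludes. All proofs are in Appendix A.

### 1.3 Notation

We write $X_k$ for the $k$-th coordinate of $X$, $\mathbb P_n$ for the sample average, and $\|f\|_n^2=\mathbb P_nf^2$. Dots denote derivatives in the linear predictor. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{\rm op}$ is the operator norm. The vector of ones is $\mathbf 1$, and $\bar x$ is the mean of the entries of $x$. "With high probability" (whp) means with probability tending to one. Throughout,
$$r=\sqrt{\log p/n}.$$

## 2 High-dimensional binary regression

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$, where $P(Y=1\mid X)=F(X^T\beta_0)$. The loss is
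$$\rho(t,y)=-y\log F(t)-(1-y)\log(1-F(t)).$$
We assume that $F:\mathbb R\to(0,1)$ is infinitely differentiable, $F'>0$ and $\ddot\rho>0$. This covers the logistic, probit and complementary log-log links. With $h=\log(F/(1-F))$ we have
$$\dot\rho=(F-y)h',\qquad \ddot\rho=F'h'+(F-y)h''.\tag{2}$$
We call the link *logistic* if $h$ is affine.

Let $\mathbb E_t$ denote expectation over $Y\sim\text{Bernoulli}(F(t))$. Put
$$I(t)=F'(t)h'(t)=\mathbb E_t\ddot\rho=\mathbb E_t\dot\rho^2,\qquad \Sigma=\mathbb E[I(X^T\beta_0)XX^T],\qquad\Theta=\Sigma^{-1}.$$
The parameter of interest is the first coordinate $\beta_1^0$ of $\beta_0$.

### 2.1 Methodology: the choice of nodewise weights

#### 2.1.1 The estimator

A *weight function* is a positive function $v(t,y)$, infinitely differentiable in $t$, with $\mathbb E_tv(t,Y)=I(t)$ for all $t$. There are three standard choices:

- the observed information $v=\ddot\rho$, used by van de Geer et al. (2014) and in Theorem 2.1 of Janková and van de Geer (2016);
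- the squared score $v=\dot\rho^2$, proposed in Section 3.2.2 of the latter paper;
- the expected information $v=I$.

Let $\hat\beta$ minimize $\mathbb P_n\rho(X^T\beta,Y)+\lambda\|\beta\|_1$, and put $\hat v=v(X^T\hat\beta,Y)$. Nodewise regression approximately inverts $\mathbb P_n[\hat vXX^T]$ through
$$\hat\gamma\in\arg\min_{\gamma\in\mathbb R^p:\,\gamma_1=0}\ \mathbb P_n[\hat v(X_1-X^T\gamma)^2]+2\lambda_1\|\gamma\|_1,$$
$$\hat\eta=X_1-X^T\hat\gamma,\qquad\hat\tau^2=\mathbb P_n[\hat v\hat\eta^2]+\lambda_1\|\hat\gamma\|_1,\qquad\hat\Theta_1=(e_1-\hat\gamma)/\hat\tau^2.$$
The estimator, its variance estimate and the studentized statistic are
$$\hat b_1=\hat\beta_1-\frac{\mathbb P_n[\hat\eta\,\dot\rho(X^T\hat\beta,Y)]}{\hat\tau^2},\qquad\hat\sigma^2=\frac{\|\hat\eta\,\dot\rho(X^T\hat\beta,Y)\|_n^2}{\hat\tau^4},\qquad T_n=\frac{\sqrt n(\hat b_1-\beta_1^0)}{\hat\sigma}.$$
Our results hold for any choice of minimizers.

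#### 2.1.2 Two sources of bias

Let $\tau^2=1/\Theta_{11}$, $\gamma_0=e_1-\tau^2\Theta_1$ and $\eta=X_1-X^T\gamma_0=\tau^2\Theta_1^TX$. A subscript $0$ on $v$, $\rho$ or their derivatives means evaluation at $(X^T\beta_0,Y)$. Define the remainder $\mathcal B_n$ by
$$\hat\tau^2(\hat b_1-\beta_1^0)=-\mathbb P_n[\eta\dot\rho_0]+\mathcal B_n.\tag{3}$$
Lemma A.4 shows that its two main parts are
$$R_1=\mathbb P_n\big[\eta\,(\dot v_0-\tfrac12\dddot\rho_0)\,(X^T(\hat\beta-\beta_0))^2\big],\qquad R_2=\mathbb P_n[\dot\rho_0X^T(\hat\gamma-\gamma_0)].$$
The *curvature term* $R_1$ is of a type familiar from M-estimation in growing dimension (He and Shao, 2000). The *selection term* $R_2$ is governed by
$$\mu(t)=\mathbb E_t\,\dot v(t,Y),\qquad\chi(t)=\mathbb E_t[v(t,Y)\dot\rho(t,Y)].$$
The function $\mu$ measures how the weights react to an error in $\hat\beta$. The function $\chi$ is their covariance with the score.

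We call $v$ *exceptional* if $\chi\equiv0$ or $\mu\equiv0$. Since $y$ is binary, every weight function has the form $v=I+(F-y)\chi/F'$, and then $\mu=I'+\chi$. The only candidates for exceptional weights are therefore
$$v=I\qquad\text{and}\qquad v=I+(y-F)I'/F'.$$
The second is the Neyman-orthogonal version of the first. It is a weight function whenever it is positive.

### 2.2 Main theoretical results

#### 2.2.1 Model assumptions

Fix $q\in[2,\infty)$ and a constant $K$. Let $\mathcal P(s)$ be the set of laws in the model that satisfy the following conditions.

**(A1)** (Design) $\|X\|_\infty\le K$ and $|X^T\beta_0|\le K$ almost surely, and $\Lambda_{\min}(\Sigma)\ge1/K$.

**(A2)** (Sparsity) $\|\beta_0\|_0\le s$ and $\max_k\|\Theta_k\|_0\le s$.

**(A3)** (Moments) $\max_k\mathbb E|\Theta_k^TX|^q\le K^q$.

The following is assumed in all results.

**(A4)** (Dimension and tuning) We have $p\ge n$, $\log p=O(\log n)$ and $K\ge K_0$. The penalties are $\lambda=Ar$ and $\lambda_1=A_1r$, with fixed $A,A_1\ge A_0$. Here $K_0=K_0(F,v)$ and $A_0=A_0(F,v,K)$ are sufficiently large constants.

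The case $q=4$ is that of Janková and van de Geer. Unlike them, we do not assume that $\hat\beta$ is sparse.

#### 2.2.2 Main results for general weights

We call a statistic $T_n$ *valid* if $\sup_{P\in\mathcal P(s)}\sup_x|P(T_n\le x)-\Phi(x)|\to0$.

**Theorem 2.1.** *Assume (A4), let $v$ be a weight function, and put*
$$\nu=\begin{cases}1+1/q&\text{if }v\text{ is exceptional},\\ 1+2/q&\text{otherwise.}\end{cases}$$
*Then $T_n$ is valid if and only if $s^\nu\log p=o(\sqrt n)$. If $s^\nu\log p/\sqrt n\to\infty$, there are laws in $\mathcal P(s)$ with $\beta_1^0=0$ under which $|T_n|\to\infty$ in probability.*

Above the threshold, therefore, the worst-case coverage of the usual interval tends to zero at every fixed nominal level.

Condition (A1), like the conditions of Janková and van de Geer, does not bound $\Lambda_{\max}(\Sigma)$. Adding such a bound does not change the exponents. Our example for exceptional weights already satisfies it. For the other weights we have the following result.

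**Theorem 2.2.** *Assume (A4). If $v$ is not exceptional and $s^{1+2/q}/\sqrt n\to\infty$, there are laws in $\mathcal P(s)$ with $\beta_1^0=0$ and $\Lambda_{\max}(\Sigma)\le K$ under which $|T_n|\to\infty$ in probability.*

**Remark 2.1.** Let $\tilde b_1$ be the estimator with $\hat\Theta_1$ replaced by the true $\Theta_1$. Then $\sqrt n(\tilde b_1-\beta_1^0)/\sqrt{\Theta_{11}}$ is valid if and only if $s^{1+1/q}\log p=o(\sqrt n)$; see Appendix A.4. So the exceptional weights are exactly those for which estimating $\Theta_1$ costs no sparsity.

#### 2.2.3 Main results for the standard weights

**Corollary 2.1.** *The expected information is exceptional for every link. The observed information and the squared score are exceptional if and only if the link is logistic. For $q=4$ and under (A4), the necessary and sufficient conditions for validity are therefore as follows.*

| Weights | Logistic link | Any other link |
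|---|---|---|
| Observed information | $s^{5/4}\log p=o(\sqrt n)$ | $s^{3/2}\log p=o(\sqrt n)$ |
| Squared score | $s^{5/4}\log p=o(\sqrt n)$ | $s^{3/2}\log p=o(\sqrt n)$ |
| Expected information | $s^{5/4}\log p=o(\sqrt n)$ | $s^{5/4}\log p=o(\sqrt n)$ |

For instance, take $q=4$ and $s\asymp n^{3/8}$. The usual de-sparsified logistic Lasso is valid. The usual de-sparsified probit Lasso has worst-case coverage tending to zero, and it becomes valid when its weights are replaced by the expected information.

## 3 The rate of nodewise regression with estimated weights

With known weights, $\hat\gamma$ has $\ell_1$-error $O_P(sr)$. The next theorem shows that estimating the weights can cost a factor $s^{2/q}$, and no more. For $q=4$, part (i) is the bound (1) of Janková and van de Geer, and its proof follows theirs.

**Theorem 3.1.** *Assume (A4) and $s^{1+2/q}r\to0$.*

*(i) Uniformly over $\mathcal P(s)$, we have $\|\hat\Theta_1-\Theta_1\|_1=O_P(s^{1+2/q}r)$.*

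*(ii) Suppose that $\mu\not\equiv0$ and $s\ge n^{c_0}$ for some $c_0>0$. There are laws in $\mathcal P(s)$ with $\Lambda_{\max}(\Sigma)\le K$ under which, whp,*
$$\|\hat\Theta_1-\Theta_1\|_1\gtrsim s^{1+2/q}r\qquad\text{and}\qquad\|\hat\Theta_1\|_0\gtrsim s^{1+2/q}.$$

The observed information has $\mu\not\equiv0$ for every link, as the proof of Corollary 2.1 shows. Thus the better threshold for the logistic link does not come from a more accurate $\hat\Theta_1$. It arises because $\hat\Theta_1$ then depends on the responses only through $\hat\beta$, which allows an entropy bound for $R_2$ (Lemma A.3).

## 4 Examples

### 4.1 A common construction

The examples concentrate the error of the initial Lasso and the large values of $\eta$ on the same rare event.

Let $m\ge n^{c_0}$ be an integer, where $c_0>0$ is fixed. Put $\kappa=m^{1/q}$ and $\theta=\kappa/\sqrt m\le1$, and assume $\kappa mr\to0$. Fix real numbers $a_0,a_1$ that depend only on $F$ and $v$.

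Under an auxiliary law $Q$, let $(B,\xi)$ take the values
$$(1,0),\ (0,0),\ (0,1),\ (0,-1)\quad\text{with probabilities}\quad\tfrac12,\ \tfrac12-\tfrac1m,\ \tfrac1{2m},\ \tfrac1{2m}.$$
Let $Z$, $\zeta$ and all variables called $\varepsilon$ below be independent uniform signs, independent of $(B,\xi)$. The actual law $P$ is defined by
$$\frac{dP}{dQ}=\frac{\iota}{I(a_B+mr\xi)},$$
where the normalizing constant $\iota$ is bounded away from $0$ and $\infty$. Given all these variables, $Y$ is Bernoulli with mean $F(a_B+mr\xi)$. Under $P$ the signs remain independent and uniform, and they are independent of $(B,\xi,Y)$.

A large variable $U$ can be spread over $M$ covariates by
$$S_M(U)=U\mathbf 1/\sqrt M+\varepsilon-\bar\varepsilon\mathbf 1,$$
with a new $\varepsilon\in\{\pm1\}^M$ at each use. Then $\mathbf 1^TS_M(U)=\sqrt M\,U$, and the entries are bounded by $|U|/\sqrt M+2$. If $\mathbb E_QU^2=1$, the second moment matrix of $S_M(U)$ under $Q$ is the identity.

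Put $U_1=\sqrt m\,\xi$. With $U_2$ and the decoys specified below, define
$$X=\big((1+\theta^2)Z,\ \ S_m(U_2-\theta Z),\ \ B,\ \ 1-B,\ \ S_m(U_1),\ \ \text{decoys},\ \ \text{fillers}\big).$$
The fillers are further independent signs that bring the dimension up to $p$. The coefficients of $B$ and $1-B$ are $a_1$ and $a_0$. Each coordinate of $S_m(U_1)$ has coefficient $r$, and all other coefficients are zero. Thus $X^T\beta_0=a_B+mr\xi$, the model is correctly specified, and $\beta_1^0=0$.

### 4.2 Three designs

**Design I (curvature).** Take $U_2=(m\xi^2-2(1-B))/\sqrt{m-2}$, with no decoys.

For the other two designs, suppose that $\mu(a_0)\ne0$ and put
$$U_2=\sqrt m\,\xi^2\zeta,\qquad U_3=-\operatorname{sign}(\mu(a_0))\sqrt m\,\xi\zeta,\qquad\omega=B(1+Z),\qquad N=\lfloor\kappa^2m/L^2\rfloor.$$
Here $L$ is a sufficiently large constant, which may depend on $A_1$.

**Design II (selection within groups).** Let $G=S_N(U_3)$. The decoys form $N$ groups of size $m$:
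$$X_{kl}=G_k+\omega\varepsilon_{kl},\qquad k\le N,\ l\le m.$$

**Design III (bounded spectrum).** There are $N$ decoys, given by the vector
$$X_{\mathcal D}=U_3\mathbf 1/\sqrt N+\omega(\varepsilon-\bar\varepsilon\mathbf 1).$$

Write $\varphi(t)=\mu(t)-\frac12\mathbb E_t\dddot\rho$, and recall $\mathcal B_n$ from (3).

**Theorem 4.1.** *Assume (A4). In each case below the law belongs to $\mathcal P(m+2)$ for large $n$. In Designs I and III it also satisfies $\Lambda_{\max}(\Sigma)\le K$.*

*(i) In Design I,*
$$\mathcal B_n=\kappa mr^2\big(\iota\varphi(a_0)/I(a_0)+o_P(1)\big).$$

*(ii) In Design II, if $\chi(a_1)\neq0$ and $\kappa^2mr\to0$, then whp*
$$\operatorname{sign}(\chi(a_1))\,\mathcal B_n\asymp\kappa^2mr^2.$$

*(iii) In Design III, if $\kappa^2m\le\sqrt n\log n$, then whp at least $N/2$ decoys have $\hat\gamma_k\ge\lambda_1/\iota$, and*
$$\mathcal B_n=\frac Nn\big(\chi(a_1)/I(a_1)+o_P(1)\big).$$

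In all three designs the initial Lasso attains the oracle rates and has at most two non-zero entries whp (Lemmas A.1 and A.6). It therefore meets the requirements that Janková and van de Geer place on the initial estimator.

## 5 Conclusions

Under a fourth moment condition, the exponent $3/2$ in the results of Janková and van de Geer is attained. Logistic regression attains it in the nodewise rate, and probit regression attains it in the condition for asymptotic normality. In our setting, the nodewise weights decide whether the sparsity limit is about $n^{1/3}$ or about $n^{2/5}$. The expected information always gives the larger limit.

Some questions remain open. For non-exceptional weights and bounded $\Lambda_{\max}(\Sigma)$, Theorems 2.1 and 2.2 leave a gap of a factor $\log p$. We have also not treated cross-validated penalties or non-differentiable losses.

## A Appendix

Section A.1 collects standard tools. Section A.2 proves the upper bounds, Section A.3 analyses the examples, and Section A.4 deduces the main results.

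We argue along an arbitrary sequence of laws in $\mathcal P(s)$, which gives uniformity. Constants $c,C>0$ depend only on $F$, $v$ and $K$. By (A4), any such $Cr$ is at most $\min(\lambda,\lambda_1)/4$. The constants in $\lesssim$, $\asymp$ and $O_P$ may depend on all fixed quantities. We put
$$\Delta=\hat\beta-\beta_0,\qquad f=X^T\Delta,\qquad D=\hat\gamma-\gamma_0,$$
so that $\hat\eta=\eta-X^TD$. Expressions such as $\max|f|$ are maxima over the sample.

### A.1 Preliminary material

On $|t|\le K+1$, the derivatives of $\rho$ and $v$ that we use are bounded by $C$, and $c\le\ddot\rho,v\le C$. From (A1)–(A3),
$$c\le\tau^2\le C,\qquad\|\gamma_0\|_1+|\eta|\le C\sqrt s,\qquad(\mathbb E|\eta|^q)^{1/q}\le C,\qquad\mathbb E[v_0\eta X]=\tau^2e_1.\tag{4}$$

Consider at most $p^2$ functions $g_k$ with $\mathbb Eg_k^2\le M^2$ and $|g_k|\le M/r$. Bernstein's inequality and a union bound give
$$\max_k|\mathbb P_ng_k-\mathbb Eg_k|\le6Mr\quad\text{whp}.\tag{5}$$
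If $sr\to0$, this applies to $\eta$ times bounded functions, by (4). Applied to $X_kX_l$, it shows that whp
$$\|w\|_2^2\le C\|X^Tw\|_n^2+Cr\|w\|_1^2\quad\text{for all }w\in\mathbb R^p.\tag{6}$$

The Karush–Kuhn–Tucker conditions for the nodewise Lasso give
$$\mathbb P_n[\hat v\hat\eta X_1]=\hat\tau^2,\qquad\mathbb P_n[\hat v\hat\eta X_k]=\lambda_1z_k\quad(k\ne1),\tag{7}$$
where $|z_k|\le1$, and $z_k=\operatorname{sign}\hat\gamma_k$ if $\hat\gamma_k\neq0$.

We also use the matrix Bernstein inequality (Tropp, 2012). If $M_i$ are i.i.d. centred symmetric $d\times d$ matrices with $\|M_i\|_{\rm op}\le b$, then
$$P\Big(\Big\|\sum_{i\le n}M_i\Big\|_{\rm op}\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2n\|\mathbb EM_1^2\|_{\rm op}+2bx/3}\Big).\tag{8}$$

The next lemma is the usual oracle inequality (Bühlmann and van de Geer, 2011, Chapter 6).

**Lemma A.1.** *If $sr\to0$, then whp $\|\Delta\|_1\le Cs\lambda$ and $\|f\|_n^2\le Cs\lambda^2$.*

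*Proof.* By (5), $\|\mathbb P_n[\dot\rho_0X]\|_\infty\le\lambda/2$ whp. Put $w=\Delta/\max(1,K\|\Delta\|_1)$, so that $|X^Tw|\le1$. By convexity, the penalized loss at $\beta_0+w$ is at most its value at $\beta_0$. With $J$ the support of $\beta_0$, this gives
$$c\|X^Tw\|_n^2+\tfrac\lambda2\|w\|_1\le2\lambda\|w_J\|_1\le2\lambda\sqrt s\|w\|_2.$$
Thus $\|w\|_1\le4\sqrt s\|w\|_2$, and (6) yields $\|w\|_2\le C\|X^Tw\|_n$. The two bounds follow for $w$. Since $Cs\lambda<1/K$ eventually, $w=\Delta$. ∎

### A.2 Upper bounds for Sections 2 and 3

In this section $\kappa=s^{1/q}$, and we assume $\kappa sr\to0$. Hölder's inequality, (4) and Lemma A.1 give
$$\|\eta f\|_n^2\le(\mathbb P_n|\eta|^q)^{2/q}\,\max|f|^{4/q}\,\|f\|_n^{2-4/q}=O_P(\kappa^2sr^2).\tag{9}$$

**Lemma A.2.** *We have*
$$\|X^TD\|_n^2+r\|D\|_1=O_P(\kappa^2sr^2).$$
*This improves to $O_P(sr^2)$ if $\mu\equiv0$, or if $\hat v$ is replaced by $v_0$. Moreover, $\hat\tau^2-\tau^2=O_P(\kappa\sqrt s\,r)$ and $\hat\sigma^2-\Theta_{11}=o_P(1)$.*

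*Proof.* Comparing $\hat\gamma$ with $\gamma_0$ gives
$$\mathbb P_n[\hat v(X^TD)^2]\le2\mathbb P_n[\hat v\eta X^TD]+2\lambda_1(\|\gamma_0\|_1-\|\hat\gamma\|_1).$$
By (4) and (5), $|\mathbb P_n[v_0\eta X^TD]|\le\lambda_1\|D\|_1/4$ whp. The contribution of $\hat v-v_0$ is at most $CE\|X^TD\|_n$, where $E=\|\eta f\|_n$.

If $\mu\equiv0$, write instead $\hat v-v_0=\dot v_0f+O(f^2)$. The functions $\dot v_0\eta X_kX_l$ are then centred. By (5), the linear part contributes at most $Cr\|\Delta\|_1\|D\|_1\le\lambda_1\|D\|_1/4$. In this case we may take $E=\|\eta f^2\|_n$, and $E^2=O_P((\kappa sr)^2sr^2)=o_P(sr^2)$. If $\hat v$ is replaced by $v_0$, take $E=0$.

In all cases, with $J$ the support of $\gamma_0$,
$$c\|X^TD\|_n^2+\lambda_1\|D\|_1\le4\lambda_1\|D_J\|_1+CE^2.$$
If the second term on the right is the larger one, the left side is at most $2CE^2$. Otherwise $\|D\|_1\le8\sqrt s\|D\|_2$, and (6) bounds the left side by $Cs\lambda_1^2$, as in Lemma A.1. Together with (9), this proves the bounds on $D$.

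By (7),
$$|\hat\tau^2-\tau^2|\le|\mathbb P_n[v_0\eta X_1]-\tau^2|+C\|\eta f\|_n+C\|X^TD\|_n=O_P(\kappa\sqrt s\,r).$$
Similarly, $\|\hat\eta\dot\rho(X^T\hat\beta,Y)-\eta\dot\rho_0\|_n=o_P(1)$. Finally, $\|\eta\dot\rho_0\|_n^2$ has mean $\tau^2$ and variance $O(s/n)$. ∎

**Lemma A.3.** *If $\chi\equiv0$, then $R_2=O_P(sr^2\log n)$.*

*Proof.* Here $v=I$. Condition on the design, and let $\delta_n=Cs\lambda$ be the $\ell_1$-bound in Lemma A.1. For $\|w\|_1\le\delta_n$, let $\hat\eta_w\in\mathbb R^n$ be the nodewise residual computed with weights $v_w=I(X^T(\beta_0+w))$. It is unique by strict convexity, and it does not depend on the responses. Comparison with $\gamma=0$ gives $\|\hat\eta_w\|_n\le C$.

By (7) and monotonicity of the subdifferential of $\|\cdot\|_1$,
$$\mathbb P_n[(v_w\hat\eta_w-v_{w'}\hat\eta_{w'})(\hat\eta_w-\hat\eta_{w'})]\le0.$$
Hence $\mathbb P_n[v_{w'}(\hat\eta_w-\hat\eta_{w'})^2]\le\mathbb P_n[(v_{w'}-v_w)\hat\eta_w(\hat\eta_w-\hat\eta_{w'})]$, and so
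$$\|\hat\eta_w-\hat\eta_{w'}\|_n\le C\|\hat\eta_wX^T(w-w')\|_n.\tag{10}$$

We now use Maurey's sampling argument (Pisier, 1981). Given $w$, let $w'$ be the average of $k$ independent vectors with values in $\{0,\pm\delta_ne_1,\dots,\pm\delta_ne_p\}$ and mean $w$. The square of the right side of (10) has expectation at most $C\delta_n^2/k$. The seminorm in (10) depends on $w$, but the set of possible values of $w'$ does not. Therefore $\{\hat\eta_w\}$ is covered by $(2p+1)^k$ balls of $\|\cdot\|_n$-radius $C\delta_n/\sqrt k$. By (10), it also lies within $C\delta_n$ of $\hat\eta_0$.

Chain from $\hat\eta_0$ along $k=4^l$, for $1\le l\le\lceil\log_4n\rceil$. Given the design, the values of $\dot\rho_0$ are independent, centred and bounded. By Hoeffding's maximal inequality, level $l$ contributes at most
$$C\delta_n2^{-l}\sqrt{4^l\log p/n}=C\delta_nr$$
in expectation. The final approximation error is at most $C\delta_n/\sqrt n$. Thus
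$$\sup_{\|w\|_1\le\delta_n}|\mathbb P_n[\dot\rho_0(\hat\eta_w-\hat\eta_0)]|=O_P(sr^2\log n).$$
Also $\mathbb P_n[\dot\rho_0(\eta-\hat\eta_0)]=O_P(sr^2)$, by (5) and Lemma A.2 with weights $v_0$. Since $R_2=\mathbb P_n[\dot\rho_0(\eta-\hat\eta_\Delta)]$, the claim follows. ∎

**Lemma A.4.** *We have $R_1=O_P(\kappa sr^2)$ and*
$$\mathcal B_n=R_1+R_2+O_P(sr^2)+o_P(\kappa sr^2).$$
*Moreover, there are variables $T_n^0\rightsquigarrow\mathcal N(0,1)$ such that*
$$T_n=T_n^0+(1+o_P(1))\sqrt n\,\mathcal B_n/\tau.\tag{11}$$

*Proof.* By (9), $|R_1|\le C\|\eta f\|_n\|f\|_n=O_P(\kappa sr^2)$. Taylor's formula gives
$$\dot\rho(X^T\hat\beta,Y)=\dot\rho_0+\hat vf+(\ddot\rho_0-v_0)f-(\dot v_0-\tfrac12\dddot\rho_0)f^2+O(|f|^3).$$
Insert this into $\hat\tau^2(\hat b_1-\beta_1^0)=\hat\tau^2\Delta_1-\mathbb P_n[\hat\eta\dot\rho(X^T\hat\beta,Y)]$. We treat the terms in order.

- The first gives $-\mathbb P_n[\eta\dot\rho_0]+R_2$.
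- By (7), $|\hat\tau^2\Delta_1-\mathbb P_n[\hat\eta\hat vf]|\le\lambda_1\|\Delta\|_1=O_P(sr^2)$.
- Since $\mathbb E[\ddot\rho_0-v_0\mid X]=0$, inequality (5) bounds the third by $Cr(1+\|D\|_1)\|\Delta\|_1$. This is $O_P(sr^2+\kappa^2s^2r^3)=O_P(sr^2)+o_P(\kappa sr^2)$.
- The last two give $R_1$, with an error of at most $C\max|f|\,\|f\|_n(\|X^TD\|_n+\|\eta f\|_n)=o_P(\kappa sr^2)$.

The variable $\eta\dot\rho_0$ is centred, has variance $\tau^2$, and is bounded by $C\sqrt s=o(\sqrt n)$. Lindeberg's theorem and Lemma A.2 give (11). ∎

### A.3 Proofs for Section 4 (Examples)

Here $\kappa=m^{1/q}$, and the preceding lemmas are applied with $s=m+2$. Note that $\kappa$ grows at least like a power of $n$. Under the conditions of Theorem 4.1 and for large $n$, there are fewer than $n$ non-filler covariates, and $N\ge m$.

#### A.3.1 Preliminary lemmas

**Lemma A.5.** *The three laws belong to $\mathcal P(m+2)$, and $\eta=Z+\theta U_2$. In Designs I and III, $\Lambda_{\max}(\Sigma)\le K$.*

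*Proof.* We have $\|X\|_\infty\le5$, $|X^T\beta_0|\le|a_0|+|a_1|+1$ and $\|\beta_0\|_0\le m+2$. The choice of $P$ gives $\Sigma=\iota\,\mathbb E_QXX^T$.

The variables $\sqrt2B$, $\sqrt2(1-B)$, $Z$, $U_1$, $U_2$ and, when present, $U_3$ are orthonormal under $Q$. Also $\mathbb E_Q\omega^2=1$. Hence $\mathbb E_QXX^T$ is block diagonal, with the following blocks.

- The first $m+1$ covariates form one block. On the plane with orthonormal basis $e_1$, $(0,\mathbf 1/\sqrt m)$ it equals
$$(1+\theta^2)\begin{pmatrix}1+\theta^2&-\theta\\-\theta&1\end{pmatrix},$$
with eigenvalues in $[1/3,6]$. On the orthogonal complement it is the identity.
- The covariates $B$ and $1-B$ give two diagonal entries $1/2$.
- Each group of decoys in Design II gives a block $\mathrm{Id}_m+\mathbf 1\mathbf 1^T$.
- All remaining covariates give an identity matrix.

This proves the eigenvalue bounds and $\|\Theta_k\|_0\le m+1$.

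The variable $Z+\theta U_2=X_1+\theta(U_2-\theta Z)$ is $Q$-orthogonal to every $X_k$ with $k\ne1$. It therefore equals $\eta$. Since $\mathbb E_Q|\theta U_2|^q\le\kappa^q/m+1=2$, condition (A3) holds for $k=1$.

For $k\ne1$ the norm $\|\Theta_k\|_1$ is bounded, so that $\Theta_k^TX$ is bounded. In the first block, this holds because the projection of $e_k$ on the plane has length $m^{-1/2}$. For the groups of Design II, the inverse block is $\mathrm{Id}_m-\mathbf 1\mathbf 1^T/(m+1)$. All these bounds depend only on $F$ and $v$, and they determine $K_0$. ∎

**Lemma A.6.** *In each design, whp $\hat\beta$ is supported on the covariates $B$ and $1-B$, and $\hat\gamma$ vanishes on the fillers. Moreover,*
$$\max|f+mr\xi|=O_P(r).\tag{12}$$

*Proof.* We use a standard consequence of convexity. Suppose that the gradient of the loss at some Lasso solution is strictly below the penalty level, in absolute value, in coordinate $k$. Then every solution vanishes in coordinate $k$.

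Let $\tilde\beta$ be the Lasso restricted to $B$ and $1-B$. This problem splits into two one-dimensional problems. Their losses have derivatives $O_P(r)$ at $a_1$ and $a_0$, because $\mathbb P_n|mr\xi|=O_P(r)$. Their second derivatives are bounded below near these points whp. So the two coefficients are within $O_P(r)$ of $a_1$ and $a_0$.

For every other coordinate $k$, Taylor's formula and (5) give, uniformly in $k$,
$$\mathbb P_n[\dot\rho(X^T\tilde\beta,Y)X_k]=\mathbb P_n[\dot\rho_0X_k]+(\Sigma(\tilde\beta-\beta_0))_k+O_P(mr^2).$$
The middle term is $-\iota r$ or $0$. Thus the left side is at most $Cr<\lambda$ in absolute value whp. It follows that $\hat\beta=\tilde\beta$ whp, which gives (12).

Now run the nodewise Lasso without the fillers, using the weights $\tilde v=v(X^T\tilde\beta,Y)$. Its residual $\tilde\eta$ satisfies $\|\tilde v\tilde\eta\|_n\le C$ whp, by comparison with $\gamma=0$. The vector $\tilde v\tilde\eta$ is independent of the fillers. By Hoeffding's inequality, whp $|\mathbb P_n[\tilde v\tilde\eta X_k]|\le Cr<\lambda_1$ for all fillers $X_k$. This proves the claim about $\hat\gamma$. ∎

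From now on we replace $\hat\beta$ by $\tilde\beta$, which changes nothing whp. Let $\mathcal G$ be the $\sigma$-field generated by the sample values of $(B,\xi,Z,\zeta,Y)$. Then $\hat v$, $\eta$, $\omega$ and $\dot\rho_0$ are $\mathcal G$-measurable. All the signs $\varepsilon$ are independent of $\mathcal G$.

The next lemma shows that the error in the weights makes the decoys appear relevant.

**Lemma A.7.** *In Designs II and III, put $u=N^{-1/2}\mathbb P_n[\hat v\eta U_3]$. If $L$ is large enough, then whp $4\lambda_1\le u\lesssim r$. Moreover, $\eta\omega=\omega$ and*
$$\mathbb P_n[\hat v\dot\rho_0\omega^2]=\iota\chi(a_1)/I(a_1)+o_P(1).\tag{13}$$

*Proof.* The average $\mathbb P_n[v_0\eta U_3]$ is centred and has variance $O(\kappa^2/n)$. On $\{\xi\ne0\}$, (12) gives $\hat v-v_0=-mr\xi(\dot v_0+o_P(1))$ uniformly. Also
$$-\xi\eta U_3=\operatorname{sign}(\mu(a_0))\sqrt m\,\xi^2(\kappa+\zeta Z).$$
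Since $n/m\to\infty$, Chebyshev's inequality gives $m\mathbb P_n\xi^2=O_P(1)$ and
$$m\mathbb P_n[\dot v_0\xi^2]=\iota\mu(a_0)/I(a_0)+o_P(1).$$
Using $\kappa\to\infty$, we obtain
$$\mathbb P_n[\hat v\eta U_3]=\kappa\sqrt m\,r\big(\iota|\mu(a_0)|/I(a_0)+o_P(1)\big).$$
As $\kappa\sqrt{m/N}\to L$, the first claim follows.

On $\{\omega\ne0\}$ we have $B=Z=1$ and $\xi=0$, so $\eta=1$ and $X^T\beta_0=a_1$. Equation (13) now follows from (12) and Chebyshev's inequality. ∎

#### A.3.2 Proof of Theorem 4.1

Membership in $\mathcal P(m+2)$ and the bound on $\Lambda_{\max}(\Sigma)$ are given by Lemma A.5.

*Proof of (i).* By (12), $f^2=m^2r^2\xi^2(1+o_P(1))+O_P(r^2)$ uniformly over the sample. On $\{\xi\ne0\}$ we have $\eta=Z+\theta\sqrt{m-2}=\kappa(1+o(1))$. Since $\mathbb P_n|\eta|=O_P(1)$, Chebyshev's inequality gives
$$R_1=\kappa m^2r^2\,\mathbb P_n[(\dot v_0-\tfrac12\dddot\rho_0)\xi^2]+o_P(\kappa mr^2)=\kappa mr^2\big(\iota\varphi(a_0)/I(a_0)+o_P(1)\big).$$

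By Lemma A.6, $D$ is supported on the first $2m+3$ coordinates whp. Thus (6) and Lemma A.2 give $\|D\|_2=O_P(\kappa\sqrt m\,r)$. On these coordinates, $\mathbb P_n[\dot\rho_0X]$ has Euclidean norm $O_P(\sqrt{m/n})$. So
$$R_2=O_P(\kappa mr/\sqrt n)=o_P(\kappa mr^2),$$
and Lemma A.4 completes the proof. ∎

*Proof of (ii).* By Lemma A.4, $\mathcal B_n=R_2+o_P(Nr^2)$. Lemma A.2, (6) and $Nr\to0$ give
$$\|D\|_1=O_P(Nr)=o_P(1),\qquad\|D\|_2=O_P(\sqrt N\,r).$$
Define
$$\alpha_{kl}=\mathbb P_n[\hat v\omega\varepsilon_{kl}],\qquad g_{kl}=\mathbb P_n[\dot\rho_0\omega\varepsilon_{kl}],\qquad d_k=\sum_lD_{kl},\qquad\Gamma=\sum_kd_k.$$

*Step 1: every group is selected.* Put $u_k=\mathbb P_n[\hat v\eta G_k]$. By Chebyshev's inequality, $\|\eta\|_n\le C$ whp. Hoeffding's inequality given $\mathcal G$ then shows that whp
$$\max_k|u_k-u|\le\lambda_1/4,\qquad\max_{k,l}|\alpha_{kl}|\le\lambda_1/4.$$
In particular, $3\lambda_1\le u_k\lesssim r$ for all $k$.

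By (12), $\mathbb P_n|f|=O_P(r)$, and hence $\|\mathbb P_n[\hat vXX^T]-\Sigma\|_\infty=O_P(r)$. Since $\|D\|_1=o_P(1)$, conditions (7) become
$$u_k+\alpha_{kl}-\iota(d_k+D_{kl})=\lambda_1z_{kl}+o_P(r),\tag{14}$$
uniformly in $k$ and $l$. As $\gamma_0$ vanishes on the decoys, $z_{kl}=\operatorname{sign}D_{kl}$ whenever $D_{kl}\ne0$.

If $D_{kl}>0>D_{kl'}$, subtracting the two equations in (14) gives $2\lambda_1\le\lambda_1/2+o_P(r)$. So whp no group contains coefficients of both signs. Equation (14) also gives $\lambda_1\le\iota(d_k+D_{kl})\lesssim r$. Therefore, whp and for all $k,l$,
$$D_{kl}\ge0,\qquad d_k\asymp r,\qquad\Gamma\asymp Nr.\tag{15}$$

*Step 2: the selected members have nearly maximal $\alpha_{kl}$.* Put
$$\ell=\sqrt{2\log m/n}\asymp r,\qquad\Psi(x)=\|(\hat v+x\dot\rho_0)\omega\|_n.$$
Whp $c\le\Psi(0)\le C$. Fix $\delta\in(0,1/2)$. Given $\mathcal G$, the $\alpha_{kl}$ are independent averages of signs with bounded coefficients. The Berry–Esseen theorem and $m=o(\sqrt n)$ give, for large $n$,
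$$P\big(\alpha_{kl}\ge(1-\delta)\Psi(0)\ell\mid\mathcal G\big)\ge1-\Phi\big((1-\delta)\sqrt{2\log m}\big)-Cn^{-1/2}\ge m^{\delta-1}.$$
By the Chernoff bound, every group has at least $m^\delta/2$ such members, except with conditional probability at most $Ne^{-m^\delta/8}\to0$.

By (15), one of these members, say $l'$, has $D_{kl'}\le2d_km^{-\delta}=o(r)$. If $D_{kl}>0$, then $z_{kl}=1\ge z_{kl'}$, so (14) gives $\alpha_{kl}\ge\alpha_{kl'}-o_P(r)$ uniformly. Since $\delta$ was arbitrary,
$$\sum_{k,l}D_{kl}\alpha_{kl}\ge(\Psi(0)-o_P(1))\,\ell\,\Gamma.\tag{16}$$

*Step 3: the selection is transferred to the score.* Fix a real number $x$ and put
$$V_{kl}=(\alpha_{kl}+xg_{kl}-\Psi(x)\ell)_+.$$
Hoeffding's inequality gives $P(\alpha_{kl}+xg_{kl}>y\mid\mathcal G)\le\exp(-ny^2/(2\Psi(x)^2))$ for $y>0$. Integrating this bound,
$$\mathbb E[V_{kl}^2\mid\mathcal G]\le\frac{2\Psi(x)^2}{mn}.$$
Thus $\|V\|_2=O_P(\sqrt{N/n})$, and $\sum D_{kl}V_{kl}=O_P(Nr/\sqrt n)=o_P(Nr^2)$. By (15),
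$$\sum_{k,l}D_{kl}(\alpha_{kl}+xg_{kl})\le(\Psi(x)+o_P(1))\,\ell\,\Gamma.$$
Subtracting (16) yields
$$x\,\frac{\sum_{k,l}D_{kl}g_{kl}}{\ell\,\Gamma}\le\Psi(x)-\Psi(0)+o_P(1)\le x\Psi'(0)+Cx^2+o_P(1).$$
This holds for arbitrarily small $x$ of either sign. Hence
$$\sum_{k,l}D_{kl}g_{kl}=(\Psi'(0)+o_P(1))\,\ell\,\Gamma,\qquad\Psi'(0)=\frac{\mathbb P_n[\hat v\dot\rho_0\omega^2]}{\Psi(0)}.$$
By (13) and (15), whp this sum has the sign of $\chi(a_1)$ and is of exact order $Nr^2$.

*Step 4: the rest of $R_2$.* The remaining terms are $\sum_kd_k\mathbb P_n[\dot\rho_0G_k]$ and the contribution of the first $2m+3$ covariates. Together they pair a vector of norm $O_P(\sqrt N\,r)$ with a vector of $O(N)$ centred averages of bounded variables. The latter has norm $O_P(\sqrt{N/n})$, so these terms are $o_P(Nr^2)$. Since $N\asymp\kappa^2m$, the claim follows. ∎

*Proof of (iii).* Since $\kappa/\log p\to\infty$, Lemma A.4 gives $\mathcal B_n=R_2+o_P(N/n)$. By Lemma A.6, we may restrict all vectors and matrices to the $2m+3+N$ non-filler coordinates.

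Apply (8) to $v_0XX^T-\Sigma$, for which $b$ and $\|\mathbb EM_1^2\|_{\rm op}$ are $O(N)$. Together with $\max|\hat v-v_0|=O_P(mr)$, this gives
$$\|\mathbb P_n[\hat vXX^T]-\Sigma\|_{\rm op}=O_P\big(\sqrt{N\log n/n}+mr\big)=O_P(n^{-c_1})$$
for some $c_1>0$. Lemma A.2 now gives $\|D\|_2=O_P(\sqrt N\,r)$.

Put $\alpha_k=\mathbb P_n[\hat v\omega\varepsilon_k]$ and $g_k=\mathbb P_n[\dot\rho_0\omega\varepsilon_k]$, where $\varepsilon$ is the sign vector in $X_{\mathcal D}$. On the decoys, (7) reads
$$\iota D_{\mathcal D}+\lambda_1z_{\mathcal D}=u\mathbf 1+\alpha-\bar\alpha\mathbf 1+e,\qquad\|e\|_2=O_P(n^{-c_1}\sqrt N\,r)=o_P(\sqrt{N/n}).$$
So $\iota D_{\mathcal D}$ is obtained by soft-thresholding the right side at level $\lambda_1$. By Hoeffding's inequality and Lemma A.7, whp all entries of $u\mathbf 1+\alpha-\bar\alpha\mathbf 1$ exceed $3\lambda_1$. Soft-thresholding is 1-Lipschitz, and therefore
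$$\iota D_{\mathcal D}=(u-\lambda_1)\mathbf 1+\alpha-\bar\alpha\mathbf 1+e',\qquad\|e'\|_2\le\|e\|_2.$$
Only $o_P(N)$ entries of $e'$ exceed $\lambda_1$ in absolute value. This proves the claim about $\hat\gamma$.

The first $2m+3$ covariates contribute $O_P(\sqrt N\,r\sqrt{m/n})=o_P(N/n)$ to $R_2$. Since $\|\mathbb P_n[\dot\rho_0X_{\mathcal D}]\|_2=O_P(\sqrt{N/n})$, we obtain
$$\iota R_2=(u-\lambda_1)\sqrt N\,\mathbb P_n[\dot\rho_0U_3]+\sum_k\alpha_kg_k-N\bar\alpha\bar g+o_P(N/n).$$
The first term is $O_P(r\sqrt{N/n})=o_P(N/n)$, and $N\bar\alpha\bar g=O_P(1/n)$. Given $\mathcal G$, the products $\alpha_kg_k$ are independent, with mean $\mathbb P_n[\hat v\dot\rho_0\omega^2]/n$ and variance $O(n^{-2})$. The result follows from (13). ∎

### A.4 Proofs for Sections 2 and 3 (Main results)

We first show that
$$\mathbb E_t\dddot\rho=F''h'+2F'h''=(F'h'^2)'/h'\not\equiv0.\tag{17}$$
Otherwise $F'h'^2=F(1-F)h'^3$ equals a constant $b^3>0$. Since $F(1-F)\le e^{-h}$, this gives $h'\ge be^{h/3}$, that is, $(e^{-h/3})'\le-b/3$. No positive function on $\mathbb R$ satisfies this inequality.

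*Proof of Theorem 2.1.* Suppose that $s^\nu\log p=o(\sqrt n)$. Then $s^{1+1/q}r\to0$, and Lemma A.4 gives $\mathcal B_n=R_2+o_P(n^{-1/2})$. By (5), $|R_2|\le Cr\|D\|_1$ whp. Lemmas A.2 and A.3 therefore give
$$R_2=\begin{cases}O_P(s^{1+2/q}r^2)&\text{for every }v,\\ O_P(sr^2)&\text{if }\mu\equiv0,\\ O_P(sr^2\log n)&\text{if }\chi\equiv0.\end{cases}$$
In each case the relevant bound is $o_P(n^{-1/2})$. In the last case we use $s\le n^{1/(2\nu)}$, $\nu>1$ and $\log p=O(\log n)$. Validity follows from (11).

Conversely, pass to a subsequence on which $s^\nu\log p/\sqrt n$ is bounded away from zero. Take
$$m=\min\Big\{s-2,\ \big\lfloor(\sqrt n/(\log p)^{3/4})^{1/\nu}\big\rfloor\Big\}.$$
Then $m\ge n^{1/5}$ eventually, $m^\nu r\to0$, and $\mathcal P(m+2)\subset\mathcal P(s)$.

If $v$ is not exceptional, use Design II with $\mu(a_0)\ne0$ and $\chi(a_1)\ne0$. If $v$ is exceptional, use Design I with $\varphi(a_0)\ne0$. Such a point exists. Indeed, if $\mu\equiv0$, this is (17). If $\chi\equiv0$, then $\mu=I'$ and $\varphi=F''h'/2$, which does not vanish identically because $F$ is bounded and strictly increasing.

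In either case Theorem 4.1 shows that, for a fixed sign, whp
$$\pm\sqrt n\,\mathcal B_n\gtrsim m^\nu\log p/\sqrt n\gtrsim\min\{s^\nu\log p/\sqrt n,\ (\log p)^{1/4}\}.$$
By (11), $P(T_n\le0)$ stays away from $1/2$ along the subsequence. If $s^\nu\log p/\sqrt n\to\infty$, no subsequence is needed and $|T_n|\to\infty$ in probability. ∎

*Proof of Theorem 2.2.* Let $\nu=1+2/q$. Use Design III with $\mu(a_0)\ne0$, $\chi(a_1)\ne0$ and
$$m=\min\{s-2,\ \lfloor(\sqrt n\log n)^{1/\nu}\rfloor\}.$$
Then $N/\sqrt n\to\infty$. Apply Theorem 4.1(iii) and (11). ∎

*Proof of Remark 2.1.* Suppose that $s^{1+1/q}r\to0$. By (5), $\|\mathbb P_n[\ddot\rho_0\eta X]-\tau^2e_1\|_\infty=O_P(r)$. Taylor's formula and (9) then give
$$\tau^2(\tilde b_1-\beta_1^0)=-\mathbb P_n[\eta\dot\rho_0]-\tfrac12\mathbb P_n[\eta\dddot\rho_0f^2]+O_P(sr^2)+o_P(s^{1+1/q}r^2).$$
The second term is $O_P(s^{1+1/q}r^2)$, which proves sufficiency.

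For necessity, use Design I with $\mathbb E_{a_0}\dddot\rho\ne0$, which is possible by (17). Choose $m$ as in the proof of Theorem 2.1, with $\nu=1+1/q$, and apply the expansion with $s=m+2$. The computation of $R_1$ in Theorem 4.1(i), with $\dot v_0$ omitted, shows that the second term has a fixed sign and exact order $m^{1+1/q}r^2$ whp. The conclusion follows as before. ∎

*Proof of Corollary 2.1.* For $v=I$ we have $\chi\equiv0$. For the other two weights, (2) gives
$$v=\ddot\rho:\qquad\chi=F'h'',\qquad\mu=\mathbb E_t\dddot\rho,$$
$$v=\dot\rho^2:\qquad\chi=(2F-1)F'h'^2,\qquad\mu=2F'h''.$$
In the first line $\mu\not\equiv0$, by (17). In the second line $\chi\not\equiv0$. Each of the two weights is therefore exceptional exactly when $h''\equiv0$. ∎

*Proof of Theorem 3.1.* By (4) and Lemma A.2,
$$\|\hat\Theta_1-\Theta_1\|_1\le\|D\|_1/\hat\tau^2+(1+\|\gamma_0\|_1)|\hat\tau^{-2}-\tau^{-2}|=O_P(s^{1+2/q}r).$$
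This proves (i). For (ii), use Design III with $m=s-2$ and $\mu(a_0)\ne0$. The vector $\Theta_1$ vanishes on the decoys. By Theorem 4.1(iii), whp at least $N/2\asymp s^{1+2/q}$ of the corresponding entries of $\hat\Theta_1$ have absolute value at least $\lambda_1/(\iota\hat\tau^2)\gtrsim r$. ∎
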